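\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1:}}

\title{The Cost of EF$k$ Allocations under Differing Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an allocation of indivisible items must cost if it has to be envy-free up to $k$ items (EF$k$) and the $n$ agents have different valuations. Our benchmark is the expected cost of a uniformly random allocation. For arbitrary monotone valuations and additive costs, we prove that some EF$k$ allocation costs at most $n^{O(1/k)}$ times the benchmark, for any number of items. For additive valuations we find such an allocation in expected polynomial time. A lower bound of $n^{\Omega(1/k)}$ holds already for binary additive valuations, for every fixed $\delta>0$, large $n$ and $k\le n^{1/2-\delta}$. Hence, for fixed $\epsilon>0$, allowing $k=\Theta(\log n/\epsilon)$ is necessary and sufficient to come within a factor $1+\epsilon$ of the benchmark. In contrast, EFx can cost a factor $n$. Up to a constant factor, the existence result extends to monotone subadditive costs. For independent uniformly distributed item costs, it holds in expectation even against the cheapest allocation with no fairness constraint. In that model, envy-freeness up to $O(\log n)$ items raises the cost by only a constant factor.
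\end{abstract}

\section{Introduction}

Whoever distributes goods usually also pays for their delivery. A food bank wants its partner charities to accept the division, and it wants to keep its transport bill low. These aims can conflict, because the items that a recipient likes best may be the ones that are most expensive to bring to her.

Deltl~\cite{Deltl} formalized this conflict as the search for a cheapest allocation that is \emph{envy-free up to any item} (EFx). That work focuses on agents who share one additive valuation. It leaves open what happens with differing valuations and other cost models, and whether low cost requires a weaker fairness notion.

Identical valuations have a convenient property: the bundles of a fair allocation can be handed out in any order. A random order gives every item to every agent with probability $1/n$. So with additive costs, some EFx allocation is no more expensive than a uniformly random allocation. Once valuations differ, the agents decide who gets which bundle, and each may choose a bundle that is costly for her. We determine how expensive this can be, as a function of the envy that is tolerated.

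\subsection{Related work}

\emph{Envy-freeness up to one item} (EF1)~\cite{Budish} can be achieved for all monotone valuations by the envy-cycle algorithm of Lipton et al.~\cite{Lipton}. EFx was proposed by Caragiannis et al.~\cite{CKM} and can be achieved for identical valuations~\cite{PR}. Deltl~\cite{Deltl} gives hardness results and parameterized algorithms for its minimum-cost version. Rohwedder et al.~\cite{RRW} study assignment costs together with max-min fairness, also for identical valuations.

The price of fairness~\cite{BLMS} measures the loss in the agents' own welfare. An outside objective is studied by Bu et al.~\cite{BLLST} and by Flammini et al.~\cite{FGV}. For additive valuations, the latter obtain a $1/n$ fraction of the maximum of an additive objective with EF2 allocations. Minimization behaves differently: our lower bound shows that no constant $k$ brings the cost within a constant factor of a random allocation.

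The closest earlier results concern allocations that look exactly uniform. For additive valuations, discrepancy theory gives a partition into $n$ bundles that all agents consider equal up to $O(\sqrt n)$ items~\cite{MS}, and $\Omega(\sqrt n)$ items are needed for such a partition~\cite{MM}. Handing out these bundles at random matches the cost of a uniformly random allocation. Bu and Tao~\cite{BT} study lotteries in which all agent--item pairs have probability $1/n$, and show that these cannot always be supported on EF1 allocations. For $k$ well below $\sqrt n$, we know of no earlier general guarantee better than the trivial factor $n$.

Allocating the items independently at random leaves envy of order $\sqrt{m/n}$ items even when all $m$ items are equal. Cohen et al.~\cite{CTW} show that an independent rule is fair up to $O(\log n/\epsilon)$ items if values are also compared only up to a factor $1-\epsilon$. We compare values exactly. Randomized envy-cycle algorithms have been used to obtain fairness in expectation~\cite{FMNP,GS}.

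Our proofs use three known tools: a variant of a concentration inequality of Talagrand~\cite{Tal}, a peeling argument from communication complexity~\cite{GPW} and the theory of spread families~\cite{ALWZ}, and a theorem of Frankston et al.~\cite{FKNP} on random weights.

\subsection{Our Contributions}

We study the following problem.

\begin{problem}\textsc{minCost-EF$k$ Allocation}\\
\textbf{Input:} A set $M$ of $m$ items, $n$ agents with monotone valuations $v_i$ and cost functions $c_i$, and an integer $k\ge1$.\\
\textbf{Find:} An EF$k$ allocation $\cX=(X_1,\dots,X_n)$ that minimizes $c(\cX)=\sum_i c_i(X_i)$.
\end{problem}

Let $\avg$ be the expected cost of giving each item to a uniformly random agent. No guarantee below $\avg$ is possible in general, since with identical additive costs every allocation costs exactly $\avg$. Our main result is that, for additive costs, the worst-case ratio between the optimum and $\avg$ is
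\[
n^{\Theta(1/k)}\qquad\text{for } 1\le k\le n^{1/2-\delta},
\]
where $\delta>0$ is fixed and $n$ is large. The upper bound holds for all $n$ and $k$ and all monotone valuations. It is achieved in expected polynomial time for additive valuations (Theorem~\ref{thm:main}). The lower bound uses binary additive valuations (Theorem~\ref{thm:lower}).

For a factor $1+\epsilon$, this reduces the number of ignored items from $O(\sqrt n)$ to the optimal $O(\log n/\epsilon)$ and removes the assumption that valuations are additive (Corollary~\ref{cor:eps}). Relaxing EFx is unavoidable, since EFx can force the largest possible ratio $n$ (Observation~\ref{obs:efx}).

We then treat three further cost models. The upper bound extends to monotone subadditive costs, such as tour lengths or numbers of containers (Theorem~\ref{thm:sub}). In the cost-factor model of~\cite{Deltl}, now with differing additive valuations, we compete with the cheapest EFx allocation (Theorem~\ref{thm:factor}). For independent uniform costs, we compete with the cheapest of all allocations (Theorem~\ref{thm:random}). Table~\ref{tab} lists the bounds.

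\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Costs & Compared with & Upper bound & Lower bound\\
\midrule
additive & $\avg$ & $n^{C/k}$ & $n^{\Omega(1/k)}$ for $k\le n^{1/2-\delta}$\\
subadditive & $\avg$ & $10\,n^{C/k}$ & as above\\
\quad fixed odd $k$ & $\avg$ & $O(n^{4/(k+1)}\log n)$ & $\Omega((n/\log n)^{1/(k+1)})$\\
cost factors & cheapest EFx allocation & $3n^{C/k}$, with EF$(k+1)$ & --\\
i.i.d.\ uniform & cheapest allocation & $O(n^{C/k})$ & $\Omega(n^{1/(8k)})$\\
\bottomrule
\end{tabular}
\caption{The cost of EF$k$, where $C$ is an absolute constant. Upper bounds hold for monotone valuations, except that cost factors require additive ones. The last row compares expectations.}
\label{tab}
\end{table}

All upper bounds rest on one procedure. We run the envy-cycle algorithm with the items in random order, and let the agents judge bundles as if a few items were missing. The agents can then influence how large a bundle grows and who receives it, but its contents remain a random sample. A small bonus for reaching a size limit ensures that, with constant probability, no bundle has to exceed that limit. An agent's freedom to choose among $n$ samples can then be offset by moving a few items out of her bundle.

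Proofs of statements marked with $\star$ are given in the appendix.

\section{Preliminaries}

The agents are $[n]=\{1,\dots,n\}$, with $n\ge2$. Valuations and cost functions map subsets of $M$ to nonnegative reals. They are \emph{monotone}, meaning that $f(S)\le f(T)$ for $S\subseteq T$, and $c_i(\emptyset)=0$. A function $f$ is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$, and \emph{additive} if $f(S)=\sum_{x\in S}f(x)$. An \emph{allocation} is a partition of all of $M$ into $n$ bundles. We also view it as the set of pairs $(i,x)$ with $x\in X_i$. For a set $F$ of agent--item pairs, $\|F\|$ is the number of agents that occur in $F$. We write $z^+=\max(z,0)$.

\smallskip\noindent\emph{Fairness.}
For a monotone $f$ and an integer $d\ge0$, define the monotone function
\[
f^{-d}(S)=\min\{f(S\setminus T): |T|\le d\}.
\]
An allocation is \emph{EF$k$} if $v_i(X_i)\ge v_i^{-k}(X_j)$ for all $i,j$. It is \emph{EFx} if $v_i(X_i)\ge v_i(X_j\setminus\{x\})$ for all $i,j$ and all $x\in X_j$.

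\smallskip\noindent\emph{Random sets.}
The random set $M_p$ contains each item independently with probability $p$. Thus $\avg=\sum_i\E\,c_i(M_{1/n})$. For additive costs we put $\bar c(x)=\frac1n\sum_i c_i(x)$, so that $\avg=\bar c(M)$.

Splitting $M_p$ at random into $\lceil pn\rceil$ parts gives the following.

\begin{observation}\label{obs:trivial}
If $c_i$ is subadditive, then $\E\,c_i(M_p)\le\lceil pn\rceil\,\E\,c_i(M_{1/n})$. In particular, with subadditive costs every allocation costs at most $n\cdot\avg$.
\end{observation}

The next lemma says that a random set, after a few deletions, rarely beats a denser random set. It is a variant of Talagrand's inequality for two-point spaces~\cite[Section~2.3]{Tal}.

\begin{lemma}[$\star$]\label{lem:tal}
Let $f$ be monotone, $\tau$ real, $d\ge0$ an integer, $\lambda\ge1$ and $0<p<1/\lambda$. Then
\[
\Pr[f^{-d}(M_p)>\tau]\cdot\Pr[f(M_{\lambda p})\le\tau]\le\lambda^{-(d+1)}.
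\]
\end{lemma}

A random set $Z$ is \emph{$q$-spread} if $\Pr[F\subseteq Z]\le q^{|F|}$ for every set $F$. Any random set can be made spread by conditioning and removing a \emph{core}, as in~\cite{GPW,ALWZ}.

\begin{lemma}[$\star$]\label{lem:peel}
Let $Z$ be a random finite set on a finite probability space, and let $q>0$. The space can be partitioned into events $E_1,\dots,E_s$ with cores $K_1,\dots,K_s$ such that, with $\sigma_r=\Pr[E_r\cup\dots\cup E_s]$:
\begin{enumerate}
\item[(i)] $K_r\subseteq Z$ on $E_r$, and $\Pr[E_r]\ge q^{|K_r|}\sigma_r$.
\item[(ii)] Conditioned on $E_r$, the set $Z\setminus K_r$ is $q$-spread.
\item[(iii)] If $q=\lambda p$ with $\lambda>1$, and $\Pr[F\subseteq Z]\le\Gamma p^{|F|}$ for all $F$, then the core $K$ of the event that occurs satisfies $\E|K|\le\ln(e\Gamma)/\ln\lambda$.
\end{enumerate}
\end{lemma}

\noindent\emph{Parameters.}
For an integer $L\ge1$, let $\lambda_L$ be the least multiple of $1/L$ whose $L$-th power is at least $6n$. Since $\lambda_L\le(6n)^{1/L}(1+1/L)$, we have
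\begin{equation}\label{eq:lambda}
1+1/L\le\lambda_L,\qquad 6n\le(\lambda_L)^L\le17n .
\end{equation}
In particular, $\lambda_L=n^{O(1/L)}$. Throughout, $C$ is a sufficiently large absolute constant.

\section{General Cost Functions}

We first prove the lower bounds. We then describe the sampling procedure and apply it to additive and to subadditive costs.

\subsection{Lower Bounds}

\begin{observation}\label{obs:efx}
For every $n$, there is an instance with additive valuations and costs in which EFx allocations exist and all of them cost $n\cdot\avg>0$.
\end{observation}

\begin{proof}
There are items $g_1,\dots,g_n$ and $n$ common items. Agent $i$ values $g_i$ at $n+1$, each common item at $1$, and the other items at $0$. Let $c_i(g_i)=1$ and let all other costs be $0$, so $\avg=1$. Giving each agent $i$ the item $g_i$ and one common item is envy-free.

Suppose that an EFx allocation gives $g_i$ to an agent $j\ne i$. Agent $i$ has value at most $n$, so $X_j=\{g_i\}$. Then $j$ has value $0$, so every common item forms a bundle by itself. But only $n-1$ other bundles exist. Hence every agent $i$ receives $g_i$.
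\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\delta<1/2$, let $n$ be sufficiently large in terms of $\delta$, and let $1\le k\le n^{1/2-\delta}$. There is an instance with additive $0/1$ valuations, $c_i=v_i$ and $\avg>0$ in which every EF$k$ allocation costs at least $n^{\delta/(6000k)}\cdot\avg$. For fixed $k$, the factor can be taken to be $\Omega((n/\log n)^{1/(k+1)})$.
\end{theorem}

We choose the valuations at random, so that in every allocation most agents see an unusually good bundle.

\begin{lemma}\label{lem:lucky}
Let $s\ge T\ge1$ be integers and let $0<\pi<1$ satisfy $P:=\Pr[\Bin(s,\pi)\ge T]\ge 4s\ln n/n$. Let $m=sn$, and let $S_1,\dots,S_n$ be independent copies of $M_\pi$. With probability at least $1-(2/n)^n$, every allocation has more than $n/2$ agents $i$ for whom some bundle contains at least $T$ items of $S_i$.
\end{lemma}

\begin{proof}
Let $g(t)=\Pr[\Bin(t,\pi)<T]$. This is the tail of a negative binomial distribution, so it is log-concave in $t$. Fix an allocation. Its bundles have average size $s$. Thus the probability that no bundle contains $T$ items of $S_i$ is
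\[
\prod_j g(|X_j|)\le g(s)^n\le e^{-Pn}\le n^{-4s}.
\]
This happens for at least $n/2$ agents with probability at most $2^nn^{-2m}$. A union bound over the $n^m$ allocations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_i(S)=c_i(S)=|S\cap S_i|$ with the sets of Lemma~\ref{lem:lucky}. Then $\avg=\sum_i|S_i|/n$. In an EF$k$ allocation, every agent has value at least $|S_i|/n-k$, and more than $n/2$ agents have value at least $T-k$.

\step{Small $k$}
Take $T=s>k$, so $P=\pi^s$. By Markov's inequality, we can choose the sets so that also $\sum_i|S_i|\le2\pi sn^2$. The ratio is then at least $(s-k)/(4\pi s)$.

For fixed $k$, take $s=k+1$ and $\pi=(4s\ln n/n)^{1/s}$. This proves the second claim. For $k\le(\ln n)/40$, take $s=2k$ and $\pi=n^{-1/(8k)}$. Then $P=n^{-1/4}$ is large enough, and the ratio is at least $n^{1/(8k)}/8\ge n^{1/(16k)}$.

\step{Large $k$}
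Let $k>(\ln n)/40$. Take $\pi=1/2$, let $s$ be the least even integer that is at least $3000k^2/(\delta\ln n)$, and let $T=s/2+8k$. Then $64k\le s\le6000k^2/(\delta\ln n)$.

For even $s$ and integers $0\le t\le s/8$, we have $\Pr[\Bin(s,\frac12)\ge s/2+t]\ge\frac1{15}e^{-16t^2/s}$~\cite[Proposition~7.3.2]{MV}. Hence $P\ge n^{-\delta}/15$, while $4s\ln n/n=O(n^{-2\delta}/\delta)$. So Lemma~\ref{lem:lucky} applies.

By Hoeffding's inequality, $|S_i|>m/2+kn$ has probability at most $e^{-2k^2n/s}=o(1/n)$. We may thus assume $|S_i|/n\le s/2+k$ for all $i$. Then more than half of the agents have value at least $|S_i|/n+6k$, and the others have value at least $|S_i|/n-k$. The cost is therefore at least $\avg+2kn$. As $\avg\le sn$, the ratio is at least
\[
1+\frac{2k}{s}\ge1+\frac{\delta\ln n}{3000k}\ge n^{\delta/(6000k)}.\qedhere
\]
\end{proof}

\subsection{Sampling Robust Allocations}

We need allocations that stay fair when a few items are moved.

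\begin{definition}
An allocation $\cY$ is \emph{$(a,b)$-robust} if $v_i^{-a}(Y_i)\ge v_i^{-(a+b+1)}(Y_j)$ for all $i,j$.
\end{definition}

\begin{observation}\label{obs:robust}
Let $\cY$ be $(a,b)$-robust. If $\cX$ arises from $\cY$ by removing at most $a$ items from each bundle and adding at most $a$ items to each bundle, then $\cX$ is EF$(2a+b+1)$. Indeed,
\[
v_i(X_i)\ge v_i^{-a}(Y_i)\ge v_i^{-(a+b+1)}(Y_j)\ge v_i^{-(2a+b+1)}(X_j).
\]
\end{observation}

\begin{definition}
A \emph{$(p,a,b)$-sample} is a random $(a,b)$-robust allocation $\cY$, with rational probabilities, such that
\begin{align}
\E f(Y_i)&\le2n\,\E f(M_p)&&\text{for every agent $i$ and every monotone $f\ge0$},\label{eq:S1}\\
\Pr[F\subseteq\cY]&\le2n^{\|F\|}p^{|F|}&&\text{for every set $F$ of agent--item pairs}.\label{eq:S2}
\end{align}
\end{definition}

\begin{theorem}\label{thm:sample}
Let the valuations be monotone and let $a\ge0$ be an integer.
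\begin{enumerate}
\item[(i)] If $\lambda_L<n$, there is a $(\lambda_L/n,\,a,\,4L-1)$-sample. For additive valuations, it can be drawn in expected time polynomial in $L$ and the input size.
\item[(ii)] For fixed $a\ge1$ and large $n$, there is a $(p,a,0)$-sample with $1\le pn=O(n^{1/(a+1)}\log n)$.
\end{enumerate}
\end{theorem}

The procedure reveals the items in $N$ \emph{slots}. Each item is placed in a uniformly random slot, independently of the others. The slots are then handed to \emph{bins} $1,\dots,n$, and $B_j$ is the current set of items in bin $j$. The next lemma rests on the familiar fact that waiting does not help one predict the next card of a shuffled deck.

\begin{lemma}[$\star$]\label{lem:slots}
Suppose that a deterministic rule hands each of the slots $1,\dots,N$ in turn to at most one bin, and decides about each slot from the contents of the earlier slots only. Let $0\le t\le N$ be an integer.
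\begin{enumerate}
\item[(i)] For each bin $j$ there is a random set $U_j(t)$, distributed as $M_{t/N}$, such that $B_j\subseteq U_j(t)$ while the bin holds at most $t$ slots, and $B_j=U_j(t)$ while it holds exactly $t$ slots.
\item[(ii)] If no bin ever gets more than $t$ slots, then for all disjoint $F_1,\dots,F_n\subseteq M$ the final bins satisfy $\Pr[F_j\subseteq B_j\text{ for all }j]\le(t/N)^{\sum_j|F_j|}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $N=4nLm^2$, with $L=1$ in part~(ii). Our choices of $p$ will make $pN$ an integer.

\step{Construction}
A bin is \emph{full} if it holds $pN$ slots. Its \emph{score} for agent $i$ is
\[
v_i^{-a}(B_j)\ \text{ if it is full},\qquad v_i^{-(a+b)}(B_j)\ \text{ otherwise}.
\]
An agent \emph{envies} a bin if its score for her is higher than that of her own bin. She also envies it if the scores are equal, it is full, and her own bin is not.

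Initially each agent owns one empty bin. For each slot in turn, we do the following, making all choices by a fixed rule.
\begin{enumerate}
\item While the envy graph has a cycle, give each agent on the cycle the bin she envies.
\item Choose a bin that nobody envies. If it is full, stop and \emph{fail}.
\item Hand the slot to this bin.
\end{enumerate}
At the end we also fail if some slot contained two items. This has probability at most $\binom m2/N\le1/8$. Otherwise, $Y_i$ is the content of the bin owned by $i$. We repeat the procedure until it succeeds, and show below that each run succeeds with probability at least $1/2$.

\step{Robustness}
The score of a bin never decreases. Hence neither does the score that an agent assigns to her current bin. Consider a nonempty final bin $B_j$, and let $B'$ be its content just before it received its last slot. At that time it was neither envied nor full. Since $|B_j\setminus B'|\le1$, every agent $i$ has
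\[
v_i^{-a}(Y_i)\ \ge\ \text{the score of her final bin}\ \ge\ v_i^{-(a+b)}(B')\ \ge\ v_i^{-(a+b+1)}(B_j).
\]
For empty bins, the required inequality follows from monotonicity.

\step{Distribution}
In a successful run, $Y_i$ is contained in one of the $n$ sets $U_j(pN)$ of Lemma~\ref{lem:slots}(i). So $f(Y_i)\le\sum_jf(U_j(pN))$. For~\eqref{eq:S2}, there are at most $n^{\|F\|}$ ways to match the agents of $F$ to bins, and Lemma~\ref{lem:slots}(ii) applies to each. Conditioning on success costs a factor of at most $2$ in both bounds.

\step{Success in part (i)}
Let $\lambda=\lambda_L$, $p=\lambda/n$, $b=4L-1$ and $\gamma=\lambda^{-2L}\le1/(36n^2)$. Let $\tau_i$ be the least number with $\Pr[v_i^{-a}(M_p)\le\tau_i]\ge\gamma$. By this choice, and by Lemma~\ref{lem:tal} applied to $f=v_i^{-a}$,
\[
\Pr[v_i^{-a}(M_p)<\tau_i]\le\gamma,\qquad
\Pr[v_i^{-(a+b)}(M_{1/n})>\tau_i]\le\lambda^{-4L}/\gamma=\gamma .
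\]
Therefore, except with probability $2n^2\gamma\le1/18$,
\[
v_i^{-(a+b)}(U_l(N/n))\le\tau_i\le v_i^{-a}(U_j(pN))\qquad\text{for all }i,j,l.
\]
Whenever Step~2 is reached, some bin $l$ holds fewer than $N/n$ slots and is therefore not full. By the inequality above, its owner envies every full bin. Thus Step~2 never fails.

\step{Success in part (ii)}
Let $b=0$ and
\[
\Lambda=\lceil(32n)^{1/(a+1)}\rceil,\quad p'=2\Lambda/n,\quad h=\lceil\log_2(8(a+1)n^2)\rceil,\quad p=(a+1)hp'.
\]
For large $n$ we have $p<1$. Let $\tau_i$ be a median of $v_i(M_{p'})$.

Call a bin $l$ \emph{bad} if $v_i^{-a}(U_l(2N/n))>\tau_i$ for some $i$. By Lemma~\ref{lem:tal}, this has probability at most $2n\Lambda^{-(a+1)}\le1/16$. So with probability at least $7/8$, fewer than $n/2$ bins are bad.

Next, split $M_p$ at random into $a+1$ disjoint parts, each distributed as $M_{hp'}$. Each part stochastically dominates a union of $h$ independent copies of $M_{p'}$. Its value is thus below $\tau_i$ with probability at most $2^{-h}$. Deleting $a$ items leaves one part intact, so $\Pr[v_i^{-a}(M_p)<\tau_i]\le(a+1)2^{-h}\le1/(8n^2)$. With probability at least $7/8$, we therefore have $v_i^{-a}(U_j(pN))\ge\tau_i$ for all $i,j$.

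At any time, more than $n/2$ bins hold at most $2N/n$ slots. If both events above occur, one of these bins is not bad, and its owner envies every full bin. The total failure probability is at most $3/8$.

\step{Running time}
Each rotation in Step~1 reduces the number of envy edges, so there are at most $n^2$ rotations per slot. For additive $v_i$, we compute $v_i^{-d}$ by dropping the $d$ most valuable items.
\end{proof}

\subsection{Additive Costs}

\begin{theorem}\label{thm:main}
For every $k\ge1$, monotone valuations and additive costs, there is an EF$k$ allocation of cost at most $n^{C/k}\cdot\avg$. For additive valuations, such an allocation can be found in expected polynomial time.
\end{theorem}

We will take a few items out of each bundle of a sample and spread them evenly. The next lemma says how much of each item should be taken out.

\begin{lemma}\label{lem:remove}
Let $\lambda=\lambda_L$, and let $\cY$ be a $(\lambda/n,a,b)$-sample. There are numbers $r_{ix}\in[0,1]$ such that the random variables
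\[
R_i=\sum_{x\in Y_i}r_{ix},\qquad
\Phi=\sum_i\sum_{x\in Y_i}\bigl((1-r_{ix})\,c_i(x)+r_{ix}\,\bar c(x)\bigr)
\]
satisfy $\E\Phi\le\lambda^3\avg$ and $\Pr[\max_iR_i>11L]\le1/(100L)$.
\end{lemma}

\begin{proof}
Put $p=\lambda/n$, $q=\lambda p$ and $y_{ix}=\Pr[x\in Y_i]$. We use Lemma~\ref{lem:peel} twice.

First apply it to $Z=Y_i$. By~\eqref{eq:S2} we can take $\Gamma=2n$, and~\eqref{eq:lambda} gives $\E|K|\le L$. Since $y_{ix}\le\Pr[x\in K]+q$,
\begin{equation}\label{eq:one}
\sum_x(y_{ix}-q)^+\le L .
\end{equation}

If $\lambda\le2$, apply it also to $Z=\cY$, with $\Gamma=2n^n$. Now $\E|K|\le nL$. Let $\theta_x$ be the probability that this core contains a pair with item $x$. If the core gives $x$ to another agent, then $x\notin Y_i$. Hence $y_{ix}\le\Pr[(i,x)\in K]+(1-\theta_x)q$. With $z_{ix}=(y_{ix}-(1-\theta_x)q)^+$, we obtain
\begin{equation}\label{eq:all}
\sum_x\theta_x\le nL,\qquad\sum_iz_{ix}\le\theta_x\quad\text{for every }x.
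\end{equation}
If $\lambda>2$, put $\theta_x=0$ instead and define $z_{ix}$ by the same formula. In both cases let $r_{ix}=z_{ix}/y_{ix}$, or $0$ if $y_{ix}=0$.

\step{Cost}
Since $y_{ix}-z_{ix}\le(1-\theta_x)q$ and $qn=\lambda^2$,
\[
\E\Phi=\sum_{i,x}\bigl((y_{ix}-z_{ix})c_i(x)+z_{ix}\bar c(x)\bigr)
\le\sum_x\bar c(x)\Bigl((1-\theta_x)\lambda^2+\sum_iz_{ix}\Bigr).
\]
For $\lambda\le2$, the last factor is at most $\lambda^2$ by~\eqref{eq:all}. For $\lambda>2$, it is at most $\lambda^2+1\le\lambda^3$.

\step{Amount removed}
Considering $y_{ix}\le q$ and $y_{ix}>q$ separately shows that $r_{ix}\le\theta_x+(y_{ix}-q)^+/q$. By~\eqref{eq:one} and~\eqref{eq:all}, we get $q\sum_xr_{ix}\le5L$ in both cases. Now use~\eqref{eq:S1} and the inequality $(1+\lambda)^r\le1+\lambda r$ for $r\in[0,1]$:
\[
\E(1+\lambda)^{R_i}\le2n\prod_x(1+p\lambda r_{ix})\le2n\,e^{5L}.
\]
We have $(1+\lambda)^{11L}\ge2^{8L}(6n)^3$ and $(e^5/2^8)^L\le0.58^L\le1/L$. Markov's inequality and a union bound give
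\[
\Pr[\max_iR_i>11L]\le\frac{2n^2}{(6n)^3L}\le\frac1{100L}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k\ge m$, give each item to its cheapest agent. Otherwise let $L=\lfloor k/26\rfloor$. If $L=0$ or $\lambda_L\ge n$, any EF1 allocation is good enough by Observation~\ref{obs:trivial}. In the remaining case, put $\lambda=\lambda_L$ and $a=11L$.

\step{Construction}
Draw a $(\lambda/n,a,4L-1)$-sample $\cY$. For each $i$, choose $T_i\subseteq Y_i$ with $|T_i|\le a$ that maximizes $c_i(T_i)-\bar c(T_i)$. For a shift $s\in[n]$, move each $T_i$ to agent $i+s \pmod n$. Let $\cX$ be the cheapest of these $n$ allocations. Repeat until $c(\cX)\le\lambda^4\avg$.

\step{Correctness}
By Observation~\ref{obs:robust}, $\cX$ is EF$(26L)$ and hence EF$k$. Moreover, $\lambda^4=n^{O(1/k)}$ by~\eqref{eq:lambda}.

\step{Running time}
Averaging over the shifts gives $c(\cX)\le\sum_i\bigl(c_i(Y_i\setminus T_i)+\bar c(T_i)\bigr)$. If $R_i\le a$, the choice of $T_i$ implies
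\[
c_i(T_i)-\bar c(T_i)\ge\sum_{x\in Y_i}r_{ix}\,(c_i(x)-\bar c(x)).
\]
So $c(\cX)\le\Phi$ whenever $\max_iR_i\le a$. By Markov's inequality and~\eqref{eq:lambda}, we have $\Pr[\Phi>\lambda^4\avg]\le1/\lambda\le1-1/(2L)$. Each round thus succeeds with probability at least $1/(2L)-1/(100L)\ge1/(3L)$. This proves existence and bounds the expected number of rounds by $3L$. The numbers $r_{ix}$ are needed only in the analysis.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:main} together give the following.

\begin{corollary}\label{cor:eps}
Let $n$ be large and $n^{-1/3}\le\epsilon\le1$. The least $k$ such that every instance with monotone valuations and additive costs has an EF$k$ allocation of cost at most $(1+\epsilon)\avg$ is $\Theta(\log n/\epsilon)$.
\end{corollary}

The upper bound can also be stated without costs.

\begin{corollary}\label{cor:lottery}
For monotone valuations and every $k\ge1$, there is a lottery over EF$k$ allocations in which each agent receives each item with probability at most $n^{C/k}/n$.
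\end{corollary}

\begin{proof}
Any probability distribution on the agent--item pairs defines additive costs with $\avg=1/n$. Apply Theorem~\ref{thm:main} and the minimax theorem.
\end{proof}

\subsection{Subadditive Costs}

\begin{theorem}\label{thm:sub}
For every $k\ge1$, monotone valuations and monotone subadditive costs, there is an EF$k$ allocation of cost at most $10\,n^{C/k}\cdot\avg$. For fixed odd $k$, there is one of cost $O(n^{4/(k+1)}\log n)\cdot\avg$.
\end{theorem}

\begin{proof}
Let $\cY$ be a $(p,a,b)$-sample with $a\ge1$ and $p\ge1/n$. Put $\mu_i=\E\,c_i(M_{1/n})$.

\step{Construction}
Remove from each $Y_i$ at most $a$ items so that the rest costs $c_i^{-a}(Y_i)$. Pad the removed items with free dummy items to a set $D$ of size $an$. Deal $D$ uniformly at random into $n$ piles of size $a$, one for each agent. By Observation~\ref{obs:robust}, the result is EF$(2a+b+1)$.

\step{Cost}
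Let $\Lambda\ge1$ with $\Lambda p<1$. By Observation~\ref{obs:trivial} and Markov's inequality, $c_i(M_{\Lambda p})\le4\Lambda pn\mu_i$ with probability at least $1/2$. Lemma~\ref{lem:tal} and~\eqref{eq:S1} give
\[
\Pr[c_i^{-a}(Y_i)>4\Lambda pn\mu_i]\le4n\,\Lambda^{-(a+1)}.
\]
This also holds for $\Lambda p\ge1$, because $c_i(M)\le n\mu_i$. Integrating over $\Lambda$ yields
\[
\E\,c_i^{-a}(Y_i)\le4pn\mu_i\,(4n)^{1/(a+1)}(1+1/a).
\]

Now sample each element of $D$ with probability $1/n$. The size of the sample is binomial with integer mean $a$, so it is at least $a$ with probability at least $1/2$. In that case the sample contains a uniformly random $a$-subset of $D$. Hence the pile of agent $i$ costs at most $2\mu_i$ in expectation. The total expected cost is at most
\[
\bigl(8pn(4n)^{1/(a+1)}+2\bigr)\,\avg.
\]

For the first claim, use Theorem~\ref{thm:sample}(i) with $a=L=\lfloor k/6\rfloor$. The factor is then at most $10\lambda_L^2$. For the second claim, use Theorem~\ref{thm:sample}(ii) with $a=(k-1)/2$. The cases excluded by these choices are covered by an EF1 allocation and Observation~\ref{obs:trivial}.
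\end{proof}

\section{Restricted Cost Functions}

In two natural cost models, we can replace $\avg$ by an optimum of the instance itself.

\subsection{Cost Factors}

In the restricted model of~\cite{Deltl}, the cost of a bundle is its value times a factor $\alpha_i\ge0$ that depends on the recipient. With differing valuations, this reads $c_i=\alpha_iv_i$.

\begin{theorem}\label{thm:factor}
Let the valuations be additive, $c_i=\alpha_iv_i$ and $k\ge1$. In expected polynomial time we can find an EF$(k+1)$ allocation whose cost is at most $3n^{C/k}$ times that of every EFx allocation.
\end{theorem}

\begin{proof}
Match some of the items to distinct agents so as to minimize the cost of the matching plus $\bar c(M')$, where $M'$ is the set of unmatched items. This is a minimum-cost matching problem. Allocate $M'$ by Theorem~\ref{thm:main}. Adding the matched items gives an EF$(k+1)$ allocation.

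It remains to show that the minimum is at most $3c(\cX^*)$ for every EFx allocation $\cX^*$. Match the items of its singleton bundles to their owners, at cost at most $c(\cX^*)$. If a bundle $X_j^*$ contains two items $x\ne x'$, then for all $i$,
\[
v_i(X_j^*)\le v_i(X_j^*\setminus\{x\})+v_i(X_j^*\setminus\{x'\})\le2v_i(X_i^*).
\]
The unmatched items therefore satisfy $v_i(M')\le2n\,v_i(X_i^*)$, and so $\bar c(M')\le2c(\cX^*)$.
\end{proof}

\subsection{Random Costs}

We now fix the valuations and draw additive costs, with all $c_i(x)$ independent and uniform on $[0,1]$. The cheapest allocation has expected cost $m/(n+1)$, whereas $\avg$ has expectation $m/2$. On the valuations of Observation~\ref{obs:efx}, the cheapest EFx allocation has expected cost at least $n/2$, although $m/(n+1)<2$.

\begin{theorem}\label{thm:random}
For every $k\ge1$ and all monotone valuations, the expected cost of a cheapest EF$k$ allocation under independent uniform costs is $O(n^{C/k}\cdot m/n)$. For all $n$ and $k$, there are additive $0/1$ valuations for which it is $\Omega(n^{1/(8k)}\cdot m/n)$.
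\end{theorem}

We use the following result, restated for distributions.

\begin{theorem}[{Frankston et al.~\cite[Theorem~1.7]{FKNP}}]\label{thm:fknp}
Let $Z$ be a $q$-spread random subset of a finite set, with rational probabilities and $|Z|\le\ell$. Give the elements independent uniform weights in $[0,1]$. Then the lightest set in the support of $Z$ has expected weight $O(q\ell)$.
\end{theorem}

Our samples need not be spread, because of the factor $n^{\|F\|}$ in~\eqref{eq:S2}. Removing a single core is not enough either, since the core may contain many items of one bundle. We therefore peel repeatedly, halving the number of affected agents each time.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $L=\lfloor k/12\rfloor$. If $L=0$ or $\lambda_L^2\ge n$, an EF1 allocation suffices, since it costs at most $m$. Otherwise put $\lambda=\lambda_L$, $p=\lambda/n$, $q=\lambda p$ and $a=4L$.

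\step{Dealing out few items}
Let $D$ be a set of at most $an$ items. Give each agent $a$ places, and map $D$ to these places by a uniformly random injection. Any $f$ given agent--item pairs all occur with probability at most
\[
\frac{a^f}{an(an-1)\cdots(an-f+1)}\le(e/n)^f.
\]
By Theorem~\ref{thm:fknp}, $D$ can be assigned with at most $a$ items per agent at expected cost $O(|D|/n)$. If $m\le an$, taking $D=M$ proves the upper bound. Assume from now on that $m>an$.

\step{Peeling}
Let $\cY$ be a $(p,a,4L-1)$-sample, let $\Omega_1$ be its support, and put $Z_1=\cY$ and $T=\lceil\log_2n\rceil$. At the start of round $t=1,\dots,T$ we have an event $\Omega_t$ of probability at least $2^{1-t}$, and a set $Z_t\subseteq\cY$ defined on $\Omega_t$.

Apply Lemma~\ref{lem:peel} to $Z_t$ conditioned on $\Omega_t$. Keep the events $E_r$ with $\sigma_r\ge1/2$, and let $\Omega_{t+1}$ be their union. It has probability at least $2^{-t}$. On a kept event with core $K$, let $Z_{t+1}$ consist of the pairs of $K$ whose agent occurs more than $a$ times in $K$.

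For such a core, Lemma~\ref{lem:peel}(i) and~\eqref{eq:S2} give $2^{-t}q^{|K|}\le2n^{\|K\|}p^{|K|}$. If $K\ne\emptyset$, it follows that
\[
\lambda^{|K|}\le4n^{\|K\|+1}\le(6n)^{2\|K\|}\le\lambda^{2L\|K\|}.
\]
Thus $|K|\le2L\|K\|$. As $a=4L$, either $Z_{t+1}=\emptyset$ or $\|Z_{t+1}\|<\|Z_t\|/2$. Hence $Z_{T+1}=\emptyset$, and for $t\ge2$ we have $|Z_t|\le2L\,n/2^{t-2}\le2m/2^t$. The bound $|Z_t|\le2m/2^t$ also holds for $t=1$.

\step{Splitting the costs}
Let $\xi_0,\dots,\xi_T$ be independent arrays of uniform weights on the agent--item pairs, and let $w_t=1/((t+1)(t+2))$. Since $\sum_tw_t\le1$, each entry of $\min_t\xi_t/w_t$ is at most $z$ with probability at most $z$. We can therefore couple the costs with these arrays so that $c\le\xi_t/w_t$ entrywise for all $t$.

\step{Construction}
Fix any $\omega_{T+1}\in\Omega_{T+1}$. For $t=T,\dots,1$, let $E$ be the event of round $t$ that contains $\omega_{t+1}$, and let $K^t$ be its core. Choose $\omega_t\in E$ to minimize the $\xi_t$-weight of $Z_t(\omega_t)\setminus K^t$. Write $Z^t=Z_t(\omega_t)$. Because $Z_{t+1}$ is constant on $E$ and contained in $K^t$, we obtain a chain
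\[
Z^1\supseteq K^1\supseteq Z^2\supseteq K^2\supseteq\dots\supseteq Z^{T+1}=\emptyset ,
\]
in which $Z^1$ is an $(a,4L-1)$-robust allocation. Keep the pairs in the sets $Z^t\setminus K^t$. Release the items in the sets $K^t\setminus Z^{t+1}$, and deal them out as above, using the weights $\xi_0$.

\step{Correctness}
An agent who occurs in $K^t\setminus Z^{t+1}$ has at most $a$ pairs in $K^t$ and none in $Z^{t+1}$. So each agent releases at most $a$ items in total, and she receives at most $a$. By Observation~\ref{obs:robust}, the result is EF$(12L)$.

The event $E$ used at step $t$ depends only on $\xi_{t+1},\dots,\xi_T$, and conditioned on $E$ the set $Z_t\setminus K^t$ is $q$-spread. By Theorem~\ref{thm:fknp}, the expected $\xi_t$-weight of $Z^t\setminus K^t$ is $O(qm/2^t)$. The released items do not depend on $\xi_0$. The expected cost is therefore
\[
O\Bigl(\frac{m}{w_0n}+\sum_{t\ge1}\frac{qm}{2^tw_t}\Bigr)=O(\lambda^2m/n),
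\]
and $\lambda^2=n^{O(1/k)}$.

\step{Lower bound}
If $n$ is bounded or $k>(\ln n)/40$, then $n^{1/(8k)}=O(1)$ and the claim is trivial. Otherwise take the valuations with $s=2k$ and $\pi=n^{-1/(8k)}$ from the proof of Theorem~\ref{thm:lower}. There are at most $4\pi kn^2$ pairs $(i,x)$ with $x\in S_i$, and every EF$k$ allocation uses at least $kn/2$ of them. In expectation, at most $kn/4$ of these pairs cost less than $1/(16\pi n)$. The expected cost is thus at least $k/(64\pi)=n^{1/(8k)}\,m/(128n)$.
\end{proof}

\section{Discussion}

For additive costs and $k\le n^{1/2-\delta}$, we determined the worst-case cost of EF$k$ relative to a random allocation, up to a constant in the exponent. That constant remains open. For fixed odd $k$, the exponent lies between $1/(k+1)$ and $4/(k+1)$. For $k\le4$ we do not improve on the trivial upper bound $n$. In particular, the ratio for EF1 is only known to lie between $\Omega(\sqrt{n/\log n})$ and $n$.

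Our algorithms run in polynomial time when valuations and costs are additive. The results for general monotone valuations, for subadditive costs and for random costs are existence statements. An efficient version of Theorem~\ref{thm:random} would be of particular interest, as would a factor $1+\epsilon$ in place of its constant.

Finally, Corollary~\ref{cor:lottery} bounds the probability of each agent--item pair separately. We do not know whether there is always an $(n^{O(1/k)}/n)$-spread lottery over EF$k$ allocations. Such a lottery would imply both this corollary and the upper bound of Theorem~\ref{thm:random}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:tal}}

Let $\cD$ be a nonempty family of subsets of $M$ that is closed under taking subsets. Let $\Delta(S)$ be the least number of deletions that turn $S$ into a member of $\cD$. We show by induction on $|M|$ that
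\begin{equation}\label{eq:tal}
\E\,\lambda^{\Delta(M_p)}\cdot\Pr[M_{\lambda p}\in\cD]\le1 .
\end{equation}
The lemma then follows from Markov's inequality with $\cD=\{S:f(S)\le\tau\}$, because $f^{-d}(S)>\tau$ means $\Delta(S)\ge d+1$. If this family is empty, the lemma is trivial.

For $M=\emptyset$, both factors in~\eqref{eq:tal} equal $1$. Otherwise fix $x\in M$. On the ground set $M\setminus\{x\}$, consider $\cD_0=\{S:S\in\cD\}$ and $\cD_1=\{S:S\cup\{x\}\in\cD\}\subseteq\cD_0$. Let $\beta>0$ and $r\beta$ be their probabilities at rate $\lambda p$, so $0\le r\le1$. Then
\[
\Pr[M_{\lambda p}\in\cD]=\beta\,(1-\lambda p(1-r)).
\]
If $x\notin M_p$, we aim for $\cD_0$. If $x\in M_p$, we can either keep $x$ and aim for $\cD_1$, or delete $x$ and aim for $\cD_0$. By induction, with $1/0=\infty$,
\[
\E\,\lambda^{\Delta(M_p)}\le\frac{1-p+p\min(1/r,\lambda)}{\beta}\le\frac{1+\lambda p(1-r)}{\beta}.
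\]
The last step uses $\min(1/r,\lambda)-1\le\lambda(1-r)$, which is checked separately for $r\ge1/\lambda$ and $r\le1/\lambda$. The product of the two displayed expressions is at most $1$. \qed

\subsection{Proof of Lemma~\ref{lem:peel}}

Discard outcomes of probability zero. Suppose $E_1,\dots,E_{r-1}$ have been chosen, and the event $R$ that none of them occurs is nonempty. Let $K_r$ be an inclusion-maximal set with $\Pr[K_r\subseteq Z\mid R]\ge q^{|K_r|}$. Such a set exists, since the empty set qualifies. Put $E_r=R\cap\{K_r\subseteq Z\}$. This gives~(i).

For a nonempty set $F$ disjoint from $K_r$, maximality gives $\Pr[K_r\cup F\subseteq Z\mid R]<q^{|K_r|+|F|}$. Dividing by $\Pr[K_r\subseteq Z\mid R]$ gives~(ii).

Under the assumption of~(iii), we have $q^{|K_r|}\sigma_r\le\Gamma p^{|K_r|}$, so $|K_r|\ln\lambda\le\ln\Gamma+\ln(1/\sigma_r)$. With $\sigma_{s+1}=0$, the claim follows from
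\[
\sum_r(\sigma_r-\sigma_{r+1})\ln(1/\sigma_r)\le\int_0^1\ln(1/u)\,du=1 .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:slots}}

(i) Go through the slots in order. As long as fewer than $t$ slots are marked, mark the current slot if it is handed to bin $j$, or if all remaining slots, including this one, are needed to reach $t$ marks. Exactly $t$ slots get marked. Once the second condition applies, all later slots are marked too. Hence the first $t$ slots of bin $j$ are marked, or all of its slots if it gets fewer. Let $U_j(t)$ be the set of items in marked slots. It has the two stated relations to $B_j$.

Each mark depends only on the contents of earlier slots. We show by induction on $N$ that every such rule that marks exactly $t$ slots selects a set distributed as $M_{t/N}$. This is clear for $t\in\{0,N\}$.

Otherwise, let $\eta\in\{0,1\}$ indicate whether the first slot is marked. This is a constant. Given the content of the first slot, the other items are independent and uniform on the remaining $N-1$ slots. By induction, each of them is selected independently with probability $(t-\eta)/(N-1)$, whatever that content is. So every item is selected independently with probability
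\[
\frac\eta N+\frac{N-1}{N}\cdot\frac{t-\eta}{N-1}=\frac tN .
\]

(ii) We allow bin $j$ its own capacity $t_j$, and prove the bound $\prod_j(t_j/N)^{|F_j|}$ by induction on $N$, with $0^0=1$. Let $\eta_j\in\{0,1\}$ indicate whether the first slot goes to bin $j$, so $\eta_j\le t_j$. If $N=1$, the event requires $\eta_j=1$ for every nonempty $F_j$, and then the bound is at least $1$.

For $N\ge2$, condition on the content of the first slot. By induction, the conditional probability is at most a product with one factor for each item $x\in F_j$, $j\in[n]$. This factor is $\eta_j$ if $x$ lies in the first slot, and $(t_j-\eta_j)/(N-1)$ otherwise. The factors are independent, and the one for $x\in F_j$ has expectation $t_j/N$. \qed

\end{document}
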